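# Minimax-Optimal Private Anytime Selective-Risk Certification for Heterogeneous Federations

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective-risk certificate guarantees that the outputs accepted by a rule have small average loss. Akter, Shihab and Sharma (2026) give such a certificate for $m$ score thresholds under federation, differential privacy and optional stopping. Its privacy width grows like $\sqrt{m\log m}$, and the best known mechanisms for threshold queries reduce this to $\log^{3/2}m$. We give a certificate with the same privacy and validity guarantees whose required margin has privacy term of order $\log m$. Its sampling term does not depend on $m$, and under the planned schedule it pays no bias for a mismatch between batch sizes and deployment weights. The certified rule is a union of score bins that accepts everything accepted by any threshold with that margin. For small margins we prove a matching lower bound, jointly in the grid size, both error probabilities, and all client weights, batch sizes and privacy levels. The lower bound allows full interaction. No release fixed in advance attains the optimal rate.

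## 1 Introduction

A retrieval-augmented generator can withhold answers whose faithfulness score is low. Deploying such a filter requires evidence that the remaining answers meet a risk target. When the labels are held by separate clients, that evidence must be assembled from private messages.

Fed-SRC (Akter et al., 2026, Theorem 1) does this with Gaussian-perturbed histograms. It bounds a risk contrast and the accepted mass at all thresholds and rounds. A threshold is certified once its margin exceeds a sampling width, a privacy width and a transfer term. We ask how small that margin can be.

Let $S$ and $V$ be the sampling and privacy variances of one round, and let $\gamma$ be the declared drift. The table gives the worst-case margin needed after $t$ rounds, omitting constants, confidence factors and $\log\log t$.

| Certificate | Sampling | Privacy | Transfer |
|---|---|---|---|
| Fed-SRC | $\sqrt{S\log m/t}$ | $\sqrt{Vm\log m/t}$ | $\gamma$ + weight mismatch |
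| Tree release with stratified weights | $\sqrt{S/t}$ | $\sqrt{V\log^3m/t}$ | $\gamma$ |
| **Theorem 1** | $\sqrt{S/t}$ | $\sqrt{V\log^2m/t}$ | $\gamma$ |
| **Lower bound (Theorem 3)** | $\sqrt{S/t}$ | $\sqrt{V\log^2m/t}$ | $\gamma$ |

In the first row, $S$ and $V$ are computed with weights proportional to batch sizes. The second row combines known tools and is the benchmark we improve on.

**Contributions.** We give an adaptive private search that matches the most permissive safe threshold without estimating every threshold. It assumes no monotone relation between score and loss. Its main ingredient is a random tolerance schedule, which passes through all levels of a tournament with no loss of a $\log m$ or $\log\log m$ factor. We embed the search in an anytime certificate and prove that its fixed-horizon form is optimal up to constants.

## 2 Closest Work

We take the stream model, privacy unit and total-variation transfer from Akter et al. (2026). They attribute the contrast and the acceptance floor to earlier nonprivate certificates. Stitched boundaries are developed by Howard et al. (2021). Stratified weighting is classical, and Hait (2026) studies its anytime form. Jacobsen et al. (2026) give optimal private e-values for a pair of distributions.

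The binary tree mechanism (Dwork et al., 2010; Chan et al., 2011) and its local and factorized versions (Cormode et al., 2019; Edmonds et al., 2020; Afzali et al., 2026) answer all threshold queries with error proportional to $\log^{3/2}m$. The tree is now known to be optimal for centrally private release of all prefix sums (Bairaktari et al., 2026). Liu et al. (2026) obtain a sharp squared logarithm for locally private integrated CDF error, using an information budget shared across resolutions. Our lower bound rests on a similar budget.

Adaptivity helps in private quantile estimation, where the function searched is monotone (Aamand et al., 2025). Leeman and Manurangsi (2025) reduce the error of Gaussian selection from $\log^{3/2}m$ to $\log m\,(\log\log m)^{O(1)}$, but use non-additive queries to a trusted curator. With additive Gaussian queries, selection among $m$ arbitrary scores costs order $\sqrt m$ (Asi et al., 2026). Our search borrows knockout tournaments with varying accuracy (Falahatgar et al., 2017), the indexing of Fenwick (1994), and F. Riesz's rising-sun argument.

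## 3 Problem Setup

### 3.1 Rules, contrast, and acceptance

A record $W$ has a score and a loss $\ell\in[0,1]$. The $m\ge4$ registered thresholds divide the scores into bins. We number the bins from the highest scores downward, so threshold $j$ accepts $[j]=\{1,\dots,j\}$. Put $L=\lceil\log_2m\rceil$.

A *rule* is a set $B\subseteq[m]$. For a target $r_\star\in(0,1)$, define
$$A_B(W)=\mathbf 1\{\text{the bin of }W\text{ is in }B\},\qquad D_B(W)=(\ell-r_\star)A_B(W).$$
Write $a_P(B)$ and $d_P(B)$ for their means under $P$. Given a floor $a_{\min}>0$, a rule is *sound* for $P$ if $d_P(B)\le0$ and $a_P(B)\ge a_{\min}$. A sound rule has expected loss at most $r_\star$ conditional on acceptance.

### 3.2 Clients and the deployment law

Client $k\in[K]$ has an arbitrary law $P_k$. The deployment law is $Q^\star=\sum_kw_kP_k^\star$, with declared positive weights summing to one and $\mathrm{TV}(P_k^\star,P_k)\le\gamma_k$. Put
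$$Q=\sum_kw_kP_k,\qquad\gamma=\sum_kw_k\gamma_k.$$

Message $i$ comes from client $k(i)$, uses $n(i)$ fresh records, and has noise scale $\sigma(i)$. The stream is *predictable* if these are determined by earlier messages and public information. Given the past, the records are independent with law $P_{k(i)}$. This permits adaptive recruitment, dropout and stopping.

Power is measured under a *planned schedule*: in each round, every client $k$ sends one message with batch size $n_k$ and noise scale $\sigma_k$. Define
$$S=\sum_k\frac{w_k^2}{n_k},\quad V=\sum_k\frac{w_k^2\sigma_k^2}{n_k^2},\quad\Lambda=S+VL^2,\quad\omega=\max_k\frac{w_k}{n_k},\quad\Delta_0=\frac{S}{\omega L^3}.$$
If batch sizes are proportional to weights, then $\Delta_0=L^{-3}$.

### 3.3 Desired guarantee

Threshold $j$ has *margin* $\Delta$ if
$$d_Q([j])\le-\gamma-\Delta,\qquad a_Q([j])\ge a_{\min}+\gamma+\Delta.$$
Fix $\alpha,\beta\in(0,1/8]$. With probability $1-\alpha$, every certified rule should be sound for $Q^\star$. With probability $1-\beta$, some certified rule should contain every threshold with margin $\Delta$.

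The letters $c,C$ denote positive constants that may change between occurrences. They are absolute, except in Theorem 3 and Appendix C, where they may depend on $r_\star$ and $a_{\min}$.

## 4 Private Federated Calibration by Search and Audit

### 4.1 An adaptive finite release

Before each round, the server posts a map $\Phi$ from records to vectors. A client returns $\sum_W\Phi(W)+\mathcal N(0,\sigma(i)^2I)$, with the sum taken over its batch.

Epoch $e\ge0$ consists of the rounds $2^e\le t<2^{e+1}$. It starts with a candidate rule $B_e$, where $B_0=\varnothing$. The map has three blocks.

1. The *threshold block* contains $(D_I,A_I)/(2\sqrt{L+1})$ for each dyadic interval $I$ of $[2^L]$, intersected with $[m]$.
2. The *audit block* is $(D_{B_e},A_{B_e})/2$.
3. The *search block* has norm at most one and is used to find $B_{e+1}$.

The squared norms are at most $1/2$, $1/2$ and $1$. Hence $\|\Phi\|\le\sqrt2$, which is the sensitivity of Fed-SRC.

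### 4.2 Anytime contrast certificates

The *monitored rules* are the thresholds and the candidates.

- A threshold uses all messages and has $\nu_B=(L+1)^2$ and $\delta_B=\alpha/(4m)$.
- The candidate $B_e$ uses the messages of epoch $e$ and has $\nu_B=1$ and $\delta_B=\alpha/(4(e+1)(e+2))$.

A prefix is a disjoint union of at most $L+1$ dyadic intervals. So each message used by $B$ yields noisy batch means $\widetilde D_i,\widetilde A_i$ of $D_B,A_B$, with Gaussian noise of variance at most $4\nu_B\sigma(i)^2/n(i)^2$.

Give message $i$ a predictable weight $c_i>0$. Summing over the messages used by $B$ through round $t$, set
$$Z=\sum_ic_i,\qquad U=\sum_ic_i^2\Bigl(\frac1{4n(i)}+\frac{4\nu_B\sigma(i)^2}{n(i)^2}\Bigr),\qquad\bar w_k=\frac1Z\sum_{i:k(i)=k}c_i.$$
Let $u_B=S/4+4\nu_BV$ and $r=\max\{0,\lceil\log_2(U/u_B)\rceil\}$. Put
$$\Psi=\sqrt{2^{r+1}u_B\log\frac{(r+1)(r+2)}{\delta_B}},\qquad\eta=\gamma+\tfrac12\|w-\bar w\|_1.$$
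Whenever $Z>0$, define
$$\overline d_t(B)=\frac{\sum_ic_i\widetilde D_i+\Psi}{Z}+\eta,\qquad\underline a_t(B)=\frac{\sum_ic_i\widetilde A_i-\Psi}{Z}-\eta.$$
The rule is *certified* once $\overline d_t(B)\le0$ and $\underline a_t(B)\ge a_{\min}$.

The choice $c_i=n(i)$ gives the transfer term of Fed-SRC. Under the planned schedule we take $c_i=w_{k(i)}$, so that $\eta=\gamma$.

**Theorem 1 (Private federated anytime certificate with optimal margin).** *There are a search block and an absolute constant $C$ such that the following hold.*

*(a) The transcript is $\sigma(i)^{-2}$-zCDP with respect to zeroing out any one record of message $i$.*

*(b) On every predictable stream, with probability at least $1-\alpha$,*
$$d_{Q^\star}(B)\le\overline d_t(B),\qquad a_{Q^\star}(B)\ge\underline a_t(B)$$
*for all monitored rules and all rounds. On this event every certified rule is sound for $Q^\star$, however the rule and stopping time are chosen.*

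*(c) Under the planned schedule, let*
$$\Gamma_t=C\sqrt{\frac{(S+VL^2)\log(1/\beta)+(S+V)\log\bigl((\log t)/\alpha\bigr)}{t}}.$$
*Suppose that $t\ge CL^2\log(1/\beta)$, that $\Gamma_t\le\Delta_0$, and that some threshold has margin $\Gamma_t$. With probability at least $1-\beta$, a rule containing every such threshold is certified by round $t$.*

Part (b) retains simultaneous bounds for all thresholds, with $O(L^2)$ replacing the worst-case noise-variance multiplier $m$ of Fed-SRC. Part (c) is the main improvement. In it, the grid size multiplies neither $\log(1/\alpha)$ nor the cost of optional stopping.

### 4.3 Rule selection

Call $x(B)=-d_Q(B)$ the *slack* of $B$. The search block implements the following result.

**Proposition 2 (Search).** *Let $\zeta\in\mathbb R$, $0<\Delta\le\Delta_0$ and $0<\beta\le1/8$. There is a search using at most*
$$C_1(\Lambda/\Delta^2+L^2)\log(1/\beta)$$
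*planned rounds, with $C_1$ absolute, that has the following property. If $j^\star=\max\{j:x([j])\ge\zeta\}$ exists, then with probability at least $1-\beta$ it returns $B\supseteq[j^\star]$ with $x(B)\ge\zeta-\Delta/2$.*

The search runs a tournament up a binary tree of bins. Dividing the tolerance equally among its $L$ levels would cost $VL^3/\Delta^2$ rounds. We instead compare each child's rule with the threshold at its parent's midpoint, and keep both children's improvements when both win. The opponents along a path are then fixed in advance. This allows a few randomly placed accurate comparisons to protect the whole path.

**Protocol summary.**

1. Register the score, loss, grid, targets, weights and planned schedule.
2. In each epoch, audit the current candidate and search for the next.
3. Update the bounds after every round.
4. On stopping, deploy the certified rule containing the longest prefix. Abstain if no rule is certified.

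## 5 Guarantees

We compare against a broad class of protocols. Client $k$ holds $T$ independent batches of size $n_k$. A protocol exchanges a bounded number of messages, each a randomized function of one batch and the preceding transcript. It may use public coins and revisit batches. The complete transcript must be $\sigma_k^{-2}$-zCDP for each record of client $k$.

The protocol either abstains or outputs an acceptance rule, which may be randomized and need not be a threshold. We require two properties.

- For all admissible laws, it outputs a rule unsound for $Q^\star$ with probability at most $\alpha$.
- If some threshold has margin $\Delta$, it abstains with probability at most $\beta$.

Let $T^\star(\Delta)$ be the least $T$ for which such a protocol exists. A protocol is *nonadaptive* if each batch sends one message, depending only on that batch and public coins.

**Theorem 3 (Minimax cost of certification).** *Suppose $\sigma_k\ge1$ and $\gamma_k\le r_\star/4$ for all $k$, and $a_{\min}\le1/4$. For $0<\Delta\le(c/m)\min_kw_k/n_k$,*
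$$T^\star(\Delta)\asymp\frac{(S+V\log^2m)\log(1/\beta)+(S+V)\log(1/\alpha)}{\Delta^2}.$$
*Every nonadaptive protocol needs $T\ge cV\log^3m/\Delta^2$. All constants depend only on $r_\star$ and $a_{\min}$.*

Thus Theorem 1(c) attains the fixed-horizon optimum, apart from its $\log\log t$ term. Since $T^\star(\Delta)\to\infty$ as $\Delta\to0$, the drift charge $\gamma$ cannot be reduced.

## 6 Discussion and Conclusion

For small margins, the privacy cost of certifying a rule as permissive as the best of $m$ thresholds is proportional to $\log^2m$. Histograms, trees, matrix factorizations and all other fixed releases pay at least $\log^3m$. Reaching the optimum therefore requires later queries to depend on earlier answers.

## Limitations

The certified rule contains the benchmark threshold but need not itself be a threshold. We do not determine the optimal rate when the output must be one.

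Validity holds on every predictable stream, whereas power is proved for the planned schedule. The lower bound treats batch sizes as given and does not cover messages that pool several batches. We do not optimize the dependence on $r_\star$ or on accepted mass, which the variance-adaptive form of Fed-SRC exploits. Our constants are large, and we claim no empirical gain on small grids.

## Ethical Considerations

Privacy is per record, so repeated contributions by one person must be composed. Soundness concerns the declared loss on average. A rule with gaps can reject an answer while accepting one with a lower score, and this should be disclosed where scores are shown to users.

## Appendix A: Proof of Proposition 2

### A.1 Two measurements

A *measurement* posts one map of norm at most one for $T$ rounds. It then sums the messages, weighting those of client $k$ by $w_k/(n_kT)$. Each coordinate is an unbiased estimate of a mean under $Q$. Its record weights have squared sum $S/T$, and its Gaussian noise has variance $V/T$. Every measurement uses fresh records, so the bounds below hold conditionally on the past.

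Let $\widetilde Q=\sum_k\widetilde w_kP_k$, where $\widetilde w_k=w_k^2/(n_kS)$. Call a set of bins *light* if its $\widetilde Q$-mass is at most $3/L^2$.

**Lemma 4.** *Let $0<\delta\le1/2$.*

*(i) The slacks of any $M$ prefixes can all be estimated within $\varepsilon$, with probability $1-\delta$, in*
$$\bigl\lceil C\varepsilon^{-2}\{S\log(2/\delta)+V\log^2(2M)\log(2M/\delta)\}\bigr\rceil$$
*rounds. The same holds for their $\widetilde Q$-masses, with $S$ and $V$ multiplied by $(\omega/S)^2$.*

*(ii) Let $\varepsilon\le\Delta_0$. The slacks of any family of disjoint sets can be estimated in $\lceil C\Lambda L^{-2}\varepsilon^{-2}\log(2/\delta)\rceil$ rounds so that each light set, individually, has error at most $\varepsilon$ with probability $1-\delta$.*

*Proof.* (i) The prefixes delimit $M$ segments. Put $H=1+\lceil\log_2M\rceil$ and post $D_I/\sqrt H$ for every dyadic union $I$ of segments. Each prefix estimate has noise variance at most $H^2V/T$, and a union bound controls the noise.

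For the sampling error, symmetrize and sort the records by bin. Doob's $L^2$ inequality bounds the expected maximum error by $4\sqrt{S/T}$. McDiarmid's inequality adds at most $C\sqrt{S\log(2/\delta)/T}$. For masses, use $A_I$ and the weights $\widetilde w_k\le(\omega/S)w_k$.

(ii) Post $D_B$ for each set $B$. Disjointness gives norm at most one. For a light set, the sampling variance is at most
$$T^{-1}\sum_k\frac{w_k^2}{n_k}a_{P_k}(B)\le\frac{3S}{L^2T},$$
and each centered summand has absolute value at most $\omega/T$. By the Bernstein and Gaussian tail bounds, it suffices that
$$T\ge C\{(S/L^2+V)\varepsilon^{-2}+\omega/\varepsilon\}\log(2/\delta).$$
Finally, $\varepsilon\le\Delta_0$ gives $\omega/\varepsilon\le S/(L^2\varepsilon^2)$. ∎

### A.2 A random tolerance schedule

**Lemma 5.** *There is an absolute $C_0\ge1$ such that, for every integer $h\ge1$, some random sequence $\tau_1,\dots,\tau_h\in[1,h]$ has the following properties.*

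*(i) Every realization satisfies $\sum_p\tau_p^{-2}(1+\log\tau_p)\le C_0$.*

*(ii) Fix $0\le y_1\le\dots\le y_h$ and $A>1$. With probability at least $1-\exp(-(A-1)/43)$, there is $z\in[0,Ah]$ such that $y_p\notin(z,z+\tau_p]$ for all $p$.*

*Proof.* Draw $X_1,X_2,\dots$ independently and uniformly from $[h]$. Define
$$\psi_i(D)=\begin{cases}i,&D\le\sqrt i,\\ \max\{D,i^{5/4}\},&D>\sqrt i,\end{cases}\qquad\tau_p=\min_{i\ge1}\psi_i(|p-X_i|).$$
Since $\psi_i\ge i$ and $\psi_1(D)=\max\{D,1\}$, we have $1\le\tau_p\le h$, and only $X_1,\dots,X_h$ matter. Moreover,
$$\sum_p\tau_p^{-19/10}\le\sum_i\sum_{D\in\mathbb Z}\psi_i(|D|)^{-19/10}\le C\sum_i\bigl(i^{-7/5}+i^{-9/8}\bigr)<\infty.$$
This proves (i).

For (ii), if $y_h\le Ah$, take $z=y_h$. Otherwise let $p_1$ be the first index with $y_{p_1}>Ah$. Set $y_0=0$ and $g_p=y_p-y_{p-1}$. Call $p\in[p_1]$ *good* if
$$y_{p'}-y_{p-1}\ge p'-p+1\quad\text{for all }p'\ge p.$$

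*Good indices carry most of the rise.* Let $M_p=\min_{p'\ge p}(y_{p'}-p')$, which is nondecreasing in $p$. If $p\le p_1$ and $M_p>M_{p-1}$, then $M_{p-1}=y_{p-1}-(p-1)$. Hence $p$ is good and $M_p-M_{p-1}\le g_p-1$. Also $M_0\le0$ and $M_{p_1}\ge(A-1)h$.

Let $G_i$ be the set of good $p$ with $g_p>i$. Every good $p$ has $g_p\ge1$, so
$$\sum_{i\ge1}|G_i|\ge\sum_{p\text{ good}}(g_p-1)\ge(A-1)h.\tag{1}$$

Let $E_i$ be the set of $X\in[h]$ for which some good $p$ satisfies
$$\psi_i(|p'-X|)<y_{p'}-y_{p-1}\quad\text{for all }p'\ge p.\tag{2}$$
These sets are deterministic and are empty for $i\ge y_h$. If $X_i\in E_i$ for some $i$, then $z=y_{p-1}$ has the required property. We now bound $E=\sum_i|E_i|$ from below.

Fix $i$ and put $\kappa=\lfloor\sqrt i\rfloor+1$. Call $p\in G_i$ *crowded* if $p+\kappa\le h$ and $y_{p+\kappa}-y_{p-1}\le i^{5/4}$. Let $N_i$ be the number of crowded indices.

*An uncrowded $p\in G_i$ belongs to $E_i$.* Take $X=p$ in (2). If $p'-p<\kappa$, the left side is $i<g_p$. Otherwise the right side exceeds both $i^{5/4}$ and $p'-p$.

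*A crowded $p$ supplies a whole window.* Let $X\in\{p,\dots,p+\kappa-1\}$ and $i'\le i^{4/5}$. For $p'\ge p$,
$$\psi_{i'}(|p'-X|)\le\max\{p'-p,\,i\}<y_{p'}-y_{p-1}.$$
So this window lies in $E_{i'}$. The window contains at most $i^{1/4}$ members of $G_i$, because their gaps exceed $i$ and sum to at most $i^{5/4}$.

Cover the crowded indices greedily from the left by disjoint windows of this form. At least $N_i/i^{1/4}$ windows are needed, so their union has size at least $i^{1/4}N_i$. Therefore
$$E\ge\lfloor i^{4/5}\rfloor i^{1/4}N_i\ge\tfrac12i^{21/20}N_i.$$

Combining the two cases with (1),
$$(A-1)h\le E+\sum_iN_i\le E+2E\sum_ii^{-21/20}\le43E.$$
The probability that $X_i\notin E_i$ for every $i$ is $\prod_i(1-|E_i|/h)\le\exp(-E/h)$. ∎

### A.3 Lifting rules through a tree

Fix *anchors* $1=j_1<\dots<j_M\le m$ and put $j_{M+1}=m+1$. For each $i$, form a complete binary tree of height $L$. Its leaves are labeled $j_i,\dots,j_{i+1}-1$ from the left, followed by padding. Leaf $j_i$ and the padding hold no bins. Every other leaf $j$ holds bin $j$. In set operations, a node stands for the bins below it.

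A *family* at a given height assigns a set $B_v\subseteq v$ to each node $v$ of that height. For $v$ in tree $i$, its *completed rule* is
$$\widehat B_v=[j_i]\cup\{\text{bins of tree }i\text{ to the left of }v\}\cup B_v,$$
and its *value* is $\operatorname{val}(v)=x(\widehat B_v)$. At height zero take $B_v=v$, so that leaf $j$ has completed rule $[j]$.

**Lemma 6 (Lift).** *Suppose every root is light. Let $\varepsilon\le\Delta_0$ and $\delta\le1/2$. From any family one can construct a family $h$ levels higher in at most*
$$C\Lambda(h/L)^2\varepsilon^{-2}\log^3(2/\delta)+h$$
*rounds. For each fixed starting node $v_0$, its ancestor $v_h$ satisfies $\operatorname{val}(v_h)\ge\operatorname{val}(v_0)-\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Put $A=1+43\log(2/\delta)$ and $\theta=\varepsilon/(Ah)$, and draw $\tau$ from Lemma 5.

At step $p\in[h]$, consider a node $v$ with left child $v'$ and right child $v''$. Let $F(v)$ be the slack of the prefix ending at the right edge of $v'$. The children's *gains* are
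$$\operatorname{val}(v')-F(v)=-x(v'\setminus B_{v'}),\qquad\operatorname{val}(v'')-F(v)=x(B_{v''}).$$
Over all nodes of this height, the sets on the right are light and disjoint. Estimate the gains by Lemma 4(ii), with tolerance $\theta\tau_p/2\le\varepsilon$ and failure probability $\delta/(4C_0\tau_p^2)$. Lemma 5(i) gives the stated number of rounds.

Keep a child if its estimated gain exceeds $\theta\tau_p/2$. Form $B_v$ from two parts:

- on $v'$, use $B_{v'}$ if that child is kept, and all of $v'$ otherwise;
- on $v''$, use $B_{v''}$ if that child is kept, and nothing otherwise.

Then $\operatorname{val}(v)$ equals $F(v)$ plus the gains of the kept children.

Let $v_0,\dots,v_h$ be the path of ancestors. With probability at least $1-\delta/2$, both estimates at each of $v_1,\dots,v_h$ are accurate. At these nodes every kept gain is then positive, and every gain above $\theta\tau_p$ is kept. Thus
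$$\operatorname{val}(v_p)\ge F(v_p),\tag{3}$$
$$\operatorname{val}(v_{p-1})-F(v_p)>\theta\tau_p\ \Longrightarrow\ \operatorname{val}(v_p)\ge\operatorname{val}(v_{p-1}).\tag{4}$$

Define $f_p=(\operatorname{val}(v_0)-F(v_p))/\theta$ and $y_p=\max\{0,\min_{p'\ge p}f_{p'}\}$. The sequence $y$ is nondecreasing and does not depend on $\tau$. With probability at least $1-\delta/2$, Lemma 5(ii) supplies a suitable $z\le Ah$.

Let $p_0$ be the last index with $f_{p_0}\le z$, or zero if there is none. By (3), $\operatorname{val}(v_{p_0})\ge\operatorname{val}(v_0)-\theta z$. For $p>p_0$ we have $y_p>z$, and hence $f_p\ge y_p>z+\tau_p$. So whenever $\operatorname{val}(v_{p-1})\ge\operatorname{val}(v_0)-\theta z$, the premise of (4) holds. Induction gives
$$\operatorname{val}(v_h)\ge\operatorname{val}(v_0)-\theta z\ge\operatorname{val}(v_0)-\varepsilon.\qquad∎$$

### A.4 The search

Steps 1 to 3 form a run that succeeds with probability at least $1/2$. Their round counts hold whether or not the estimates are accurate.

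**Step 1: choose anchors.** By Lemma 4(i), estimate all prefix masses under $\widetilde Q$ within $L^{-2}$, with failure probability $1/10$. Clip the estimates to $[0,1]$. Starting from $j_1=1$, let each new anchor be the first later index whose estimate exceeds that of the previous anchor by more than $L^{-2}$.

There are $M\le L^2+1$ anchors, and if the estimates are accurate, every root is light. Since $\Delta\le\Delta_0$, the cost is
$$C(\omega/S)^2L^4(S+VL^3)+1\le C\Lambda/\Delta^2+1.$$

**Step 2: build a family at every height.** For $p=1,\dots,L$, let $h(p)$ be the largest power of two dividing $p$. Obtain the family at height $p$ by a fresh lift of the family at height $p-h(p)$, discarding that lift's intermediate families. For $h=h(p)$, use
$$\varepsilon_h=\frac{\Delta}{56}(h/L)^{1/4},\qquad\delta_h=\frac1{40}(h/L)^2.$$

Each power of two $h\le L$ occurs at most $L/h$ times. Apply Lemma 6, conditionally on the past, to the ancestors of leaf $j^\star$. The total failure probability is at most $\sum_h(L/h)\delta_h\le1/20$.

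The lifts leading to any one height have distinct lengths, and $\sum_h\varepsilon_h\le\Delta/8$. So on the success event,
$$\operatorname{val}(v)\ge\zeta-\Delta/8\quad\text{for leaf }j^\star\text{ and all its ancestors }v.\tag{5}$$
The cost is at most
$$\frac{C\Lambda}{\Delta^2}\sum_h(h/L)^{1/2}\log^3(80L^2/h^2)+L^2\le C\Lambda/\Delta^2+L^2.$$

**Step 3: descend.** Estimate all anchor slacks $x([j_i])$ within $\Delta/16$, with failure probability $1/10$. Since $\log^3(2M)\le CL^2$, Lemma 4(i) costs at most $C\Lambda/\Delta^2+1$ rounds.

To test a node $v$ of tree $i$, estimate $x(\widehat B_v\setminus[j_i])$ within $\Delta/16$ by Lemma 4(ii), and add the anchor estimate. The node *passes* if the sum is at least $\zeta-\Delta/4$.

Test all roots in one measurement and move to the rightmost passing root. Return $\varnothing$ if there is none. Then repeatedly test the two children and move to the rightmost passing child. Stop at a leaf or when neither child passes, and return the current completed rule.

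Give each test failure probability $1/(10(M+2L))$. There are at most $2L+1$ measurements, with total cost $C\Lambda/\Delta^2+CL$.

Suppose all the events above hold, which has probability at least $1-3/10-1/20>1/2$. Every passing node has value at least $\zeta-3\Delta/8$. By (5), every tested node on the path to $j^\star$ passes. Hence the descent either ends at leaf $j^\star$ or moves to a node entirely to its right. In both cases the returned rule contains $[j^\star]$.

**Step 4: amplify.** Let $R=\lceil\log_2(2/\beta)\rceil$.

If $R\le L$, perform $R$ independent runs. At least one succeeds with probability $1-\beta/2$. Post $D_B/\sqrt R$ for each of the $R$ outputs. By the Hoeffding and Gaussian bounds,
$$\lceil C(S+RV)\Delta^{-2}\log(4R/\beta)\rceil\le C\Lambda R/\Delta^2+1$$
rounds estimate all their slacks within $\Delta/16$, with probability $1-\beta/2$. Among outputs with estimate at least $\zeta-7\Delta/16$, return one containing the longest prefix, or $\varnothing$ if none qualifies. A successful run qualifies. So the returned rule contains $[j^\star]$ and has slack at least $\zeta-\Delta/2$.

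If $R>L$, instead apply Lemma 4(i) to all prefixes, with tolerance $\Delta/4$ and failure probability $\beta$. Return the largest prefix with estimate at least $\zeta-\Delta/4$. This has the required properties and costs at most $C\Lambda R/\Delta^2+1$ rounds. ∎

## Appendix B: Proof of Theorem 1

**(a)** A Gaussian release with sensitivity $\sqrt2$ and scale $\sigma$ is $\sigma^{-2}$-zCDP (Bun and Steinke, 2016). The posted maps and the schedule depend only on earlier messages and public information. Each record enters one message, so the conditional laws of all other messages agree on neighboring inputs.

**(b)** Fix a monitored rule $B$ and condition on the history before its first message. This history determines $B$. Consider the two processes
$$\sum_ic_i\{d_{P_{k(i)}}(B)-\widetilde D_i\},\qquad\sum_ic_i\{\widetilde A_i-a_{P_{k(i)}}(B)\}.$$
Both $D_B$ and $A_B$ take values in an interval of length one. For either process $M$, Hoeffding's lemma and the Gaussian moment generating function show that $\exp(\lambda M-\lambda^2U/2)$ is a supermartingale.

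For $r\ge0$, put $y=\log((r+1)(r+2)/\delta_B)$ and $\lambda=\sqrt{2y/(2^ru_B)}$. By Ville's inequality, the probability that $M\ge\sqrt{2^{r+1}u_By}$ at some time with $U\le2^ru_B$ is at most $\delta_B/((r+1)(r+2))$. Summing over $r$, both processes and all monitored rules gives $2\sum_B\delta_B=\alpha$.

Outside this event, the claimed bounds hold without $\eta$ for the mixture $\sum_k\bar w_kP_k$. By convexity and the triangle inequality, this mixture is within total variation $\eta$ of $Q^\star$. The mean of a function with range of length one therefore changes by at most $\eta$.

**(c)** Put $u=S/4+4V$ and
$$\xi_e=\sqrt{2^{1-e}u\log\frac{4(e+1)^2(e+2)^2}{\alpha}},\quad\xi'_e=\sqrt{2^{1-e}u\log\frac4\beta},\quad\Delta_e=\sqrt{2^{2-e}C_1\Lambda\log\frac2\beta}$$
for $e\ge1$. At the end of planned epoch $e$, the width $\Psi/Z$ for $B_e$ equals $\xi_e$.

In epoch $e-1$, obtain $B_e$ from Proposition 2 with tolerance $\Delta_e$, failure probability $\beta/2$, and level
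$$\zeta=\gamma+\xi_e+\xi'_e+\Delta_e/2.$$
This fits in $2^{e-1}$ rounds if $\Delta_e\le\Delta_0$ and $2^{e-2}\ge C_1L^2\log(2/\beta)$. If these conditions fail, or the search does not finish, set $B_e=\varnothing$.

Let $e$ be the last epoch completed by round $t$, so $t/4<2^e\le t$. For large enough $C$, we have $\xi_e+\xi'_e+\Delta_e\le\Gamma_t$, and both conditions hold. Every threshold with margin $\Gamma_t$ has slack at least $\zeta$. So with probability $1-\beta/2$, the rule $B_e$ contains all of them and satisfies
$$d_Q(B_e)\le-\gamma-\xi_e-\xi'_e,\qquad a_Q(B_e)\ge a_{\min}+\gamma+\Gamma_t.$$

Given $B_e$, the errors of its two audit averages are sub-Gaussian with variance proxy $2^{-e}u$. Each exceeds $\xi'_e$ in the unfavorable direction with probability at most $\beta/4$. If neither does, $B_e$ is certified at the end of epoch $e$. ∎

## Appendix C: Proof of Theorem 3

### C.1 Upper bound

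We have $\min_kw_k/n_k\le S\le\omega\le1$ and $L^3\le Cm$. So the assumption on $\Delta$ gives $\Delta\le\Delta_0$ and $L^2\le\Lambda/\Delta^2$.

Apply Proposition 2 with level $\gamma+\Delta$, tolerance $\Delta$ and failure probability $\beta/2$. Audit its output for $\lceil C(S+V)\Delta^{-2}\log(1/(\alpha\beta))\rceil$ rounds. Both audit estimates are within $\Delta/4$, except with probability $\min\{\alpha,\beta/2\}$.

Output the rule if its estimated contrast is at most $-\gamma-\Delta/4$ and its estimated acceptance is at least $a_{\min}+\gamma+\Delta/4$. Accurate estimates make any output sound for $Q^\star$. If a threshold has margin $\Delta$, they also pass the result of a successful search.

### C.2 Information in one batch

For the lower bounds, a record is a pair $(b,\ell)$ with $\ell\in\{0,1\}$. Write $P\oplus x$ for the law obtained from $P$ by moving signed mass $x_b$ from $(b,1)$ to $(b,0)$. This adds $x_b$ to the slack of bin $b$. The next lemma is a batch analogue of the contraction bounds of Duchi et al. (2018).

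**Lemma 7.** *Consider a $\rho$-zCDP mechanism on $n$ records, with $\rho\le1$, and a law $P$ of full support. There are Hilbert-space vectors $q_b$, with $\|q_b\|\le Cn\sqrt\rho$, such that the following holds. If $h\ge1$ and $|(P\oplus x)/P-1|\le1/(2nh)$, then both KL divergences between the output laws under $P^{\otimes n}$ and $(P\oplus x)^{\otimes n}$ are at most*
$$4\Bigl\|\sum_bx_bq_b\Bigr\|^2+C\rho n^2\|x\|_1^2/h^2.$$

*Proof.* Let $f_z$ be the output density on batch $z$. Replacing one record takes two zero-out steps, so group privacy gives $4\rho$-zCDP for replacement (Bun and Steinke, 2016). Hence $\chi^2(f_{z'}\|f_z)\le\exp(8\rho)-1\le C\rho$ when $z$ and $z'$ differ in one record.

Let $f$ and $f^x$ be the two output densities, and use the norm $\|g\|^2=\int g^2/f$. Let $\partial_{i,b}f_z$ be the density with record $i$ set to $(b,0)$ minus the density with it set to $(b,1)$. For a bounded function $\phi$ and $z\sim P^{\otimes n}$, Cauchy–Schwarz gives
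$$\bigl\|\mathbb E[\phi(z)\partial_{i,b}f_z]\bigr\|^2\le\|\phi\|_\infty^2\,\mathbb E\int\frac{(\partial_{i,b}f_z)^2}{f_z}\le C\rho\|\phi\|_\infty^2.\tag{6}$$

Changing the record laws one at a time,
$$f^x-f=\sum_{i,b}x_b\,\mathbb E[\phi_i(z)\partial_{i,b}f_z],\qquad\phi_i(z)=\prod_{i'<i}\frac{P\oplus x}{P}(z_{i'}).$$
Here $|\phi_i-1|\le1/h$. Set $q_b=\sum_i\mathbb E[\partial_{i,b}f_z]$, which does not depend on $x$. By (6), $\|q_b\|\le Cn\sqrt\rho$ and
$$\Bigl\|f^x-f-\sum_bx_bq_b\Bigr\|\le Cn\sqrt\rho\,\|x\|_1/h.$$
Finally, $f^x\ge(1-1/(2nh))^nf\ge f/2$. Since $\mathrm{KL}\le\chi^2$, both divergences are at most $2\|f^x-f\|^2$. ∎

We combine batches through the standard factorization of transcripts (see Braverman et al., 2016). Each message depends on one batch and the past. With independent batches, the transcript density is therefore a product with one factor per batch, and each factor depends only on that batch's law.

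Let $\mathbf P$ and $\mathbf P'$ be the transcript laws before and after changing all batch laws. Let $\mathbf P^{(i)}$ be the law when only batch $i$ is changed. The factorization gives
$$\mathrm{KL}(\mathbf P\|\mathbf P')=\sum_i\mathrm{KL}(\mathbf P\|\mathbf P^{(i)}).\tag{7}$$
After averaging over the other batches, the whole transcript is a zCDP mechanism of batch $i$. So Lemma 7 applies to each term.

For a nonadaptive protocol, the messages are independent given the public coins. In that case we also have
$$\mathrm{KL}(\mathbf P'\|\mathbf P)=\sum_i\mathrm{KL}(\mathbf P^{(i)}\|\mathbf P).\tag{8}$$

### C.3 The hard instances

Let $h=\lfloor\log_3(m-1)\rfloor$. Under $P^\circ$, bin 1 has mass $1-a_{\min}/2$, and the next $3^h$ bins share the rest equally. Discard the other bins. The loss is Bernoulli$(r_\star)$, independently of the bin.

Let $\mathbf e_1$ be the unit vector at bin 1. For a perturbation $x$ and multipliers $\theta_k\ge0$ with $\sum_kw_k\theta_k=1$, set
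$$P_k^\star=P^\circ\oplus(\theta_kx-\Delta\mathbf e_1),\qquad P_k=P_k^\star\oplus\gamma_k\mathbf e_1.$$
Then $\mathrm{TV}(P_k^\star,P_k)=\gamma_k$. At $x=0$, all atoms have mass at least $c/m$. Since $\theta_k\le1/w_k$, the assumption on $\Delta$ makes all laws below well defined and gives the ratio condition in each use of Lemma 7.

Suppose a rule accepts bin $b$ with probability $\varphi_b$. The acceptance floor forces $\varphi_1\ge a_{\min}/2$, and the rule's slack under $Q^\star$ is $\langle\varphi,x\rangle-\varphi_1\Delta$. So soundness requires
$$\langle\varphi,x\rangle\ge a_{\min}\Delta/2.\tag{9}$$

At $x=0$ no rule is sound, and the protocol abstains with probability at least $1-\alpha$. If some prefix sum of $x$ is at least $2\Delta$, that threshold has margin $\Delta$, and the protocol abstains with probability at most $\beta$. Data processing and $\alpha,\beta\le1/8$ then give
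$$\mathrm{KL}(\mathbf P_0\|\mathbf P_x)\ge\tfrac12\log(1/\beta),\qquad\mathrm{KL}(\mathbf P_x\|\mathbf P_0)\ge\tfrac12\log(1/\alpha).\tag{10}$$

**Terms independent of the grid.** Take $x=2\Delta\mathbf e_1$ and $\theta_k=w_k/(n_kS)$. Both divergences of the raw data are at most
$$CT\Delta^2\sum_kn_k\theta_k^2=CT\Delta^2/S.$$
Next take $\theta_k=w_k\sigma_k^2/(n_k^2V)$, so that $\sum_kn_k^2\theta_k^2/\sigma_k^2=1/V$. Apply (7) and Lemma 7, with its parameter $h$ set to one, using each of the two instances in turn as the base. Both transcript divergences are at most $CT\Delta^2/V$. By (10),
$$T\ge c(S+V)\Delta^{-2}\log(1/(\alpha\beta)).\tag{11}$$

**The grid term.** Keep the second choice of $\theta_k$. The following perturbation is a ternary version of Petermichl's (2000) dyadic model of the Hilbert transform.

Arrange the $3^h$ small bins as the leaves of a ternary tree, and put $s=12\Delta/h$. Fix a leaf $J$. At each step of the path to $J$, order the three children cyclically from left to right. Spread $+s$ uniformly over the leaves of the predecessor of the chosen child, and $-s$ over those of its successor. Call the sum $x^J$. The supports of these pieces are disjoint, so $\|x^J\|_\infty\le s$ and $\|x^J\|_1=2sh$.

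A step contributes $s$ to the prefix sum ending at $J$ if it takes the middle child, and zero otherwise. Let $\mathcal J$ be the set of leaves with at least $h/6$ middle steps. For these leaves, the prefix sum is at least $2\Delta$. A uniform leaf has $h/3$ middle steps on average and at most $h$, so $\mathcal J$ contains at least one fifth of the leaves.

Let $q_b$ be any Hilbert-space vectors, and let $J$ be uniform over all leaves. At a node of the path, let $\bar q_1,\bar q_2,\bar q_3$ be the averages of $q$ over its children, and let $\bar q$ be their mean. Choosing child $i$ adds $s(\bar q_{i-1}-\bar q_{i+1})$ to $\sum_bx_b^Jq_b$, with indices taken modulo 3. This increment has conditional mean zero, and
$$\frac13\sum_i\|\bar q_{i-1}-\bar q_{i+1}\|^2=3\cdot\frac13\sum_i\|\bar q_i-\bar q\|^2.$$
The vectors $\bar q_i-\bar q$ are the increments of the martingale of averages, which ends at $q_J$. Orthogonality of martingale increments gives
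$$\mathbb E_J\Bigl\|\sum_bx_b^Jq_b\Bigr\|^2\le3s^2\max_b\|q_b\|^2.\tag{12}$$

Restricting $J$ to $\mathcal J$ costs a factor of at most five. Lemma 7, (7) and (12) yield
$$\mathbb E_{J\in\mathcal J}\,\mathrm{KL}(\mathbf P_0\|\mathbf P_{x^J})\le CTs^2\sum_k\frac{n_k^2\theta_k^2}{\sigma_k^2}\le\frac{CT\Delta^2}{Vh^2}.\tag{13}$$
By (10), $T\ge cVh^2\Delta^{-2}\log(1/\beta)$. Together with (11), this proves the lower bound on $T^\star$.

**Nonadaptive protocols.** By (8), the bound (13) also holds with the divergence reversed. For fixed $\varphi$ with entries in $[0,1]$, the martingale increments of $\langle\varphi,x^J\rangle$ have absolute value at most $s$. By Azuma's inequality, (9) holds for at most a fraction $5\exp(-a_{\min}^2h/1152)$ of $\mathcal J$.

Draw $J$ uniformly from $\mathcal J$, and consider the event that the protocol outputs a rule satisfying (9) for $x^J$. If the transcript has law $\mathbf P_{x^J}$, this event has probability at least $1-\alpha-\beta\ge3/4$. If it has law $\mathbf P_0$, independently of $J$, the probability is at most $5\exp(-ch)$. Data processing gives
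$$\frac{CT\Delta^2}{Vh^2}\ge\tfrac34(ch-\log5)-\log2.$$
Hence $T\ge cVh^3/\Delta^2$ once $h$ exceeds a constant. For smaller $h$, the same conclusion follows from (11). ∎
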